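# Why does constant-step SGD converge on Gaussian least squares? A short proof

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Take an objective that is an average of $m$ terms,

$$J(\mathbf x)=\frac1m\sum_{i=1}^m J_i(\mathbf x),\qquad \mathbf x\in\mathbb R^n. \tag{1}$$

Stochastic gradient descent (SGD) minimizes $J$ by stepping along the negative gradient of one random term at a time. With a constant step size, it generally reaches only a neighborhood of the minimizer. Lee and İnan [LI, Theorem 1] showed that consistent least squares with an $m\times n$ Gaussian matrix $A$ is an exception. Once $m\ge c_0n$, a constant step of order $1/n$ shrinks the mean squared error by a factor $1-\rho/n$ per iteration.

The optimization part of their proof is a one-step calculation, familiar from Strohmer and Vershynin's analysis of the randomized Kaczmarz method [SV09]. The difficulty is to show that, with high probability,

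$$\|A\mathbf h\|^2\ge cm\|\mathbf h\|^2\quad\text{for all }\mathbf h\text{ at once.} \tag{2}$$

Lee and İnan import this from [Ver10, Theorem 5.39], a two-sided concentration theorem proved with a net on the sphere.

Several other routes to (2) are known. Davidson and Szarek [DS01] combine Gordon's comparison inequality with Gaussian concentration, and Silverstein [Sil85] reduces $A$ to a bidiagonal random matrix. Rudelson [Rud13, Section 8] replaces the net by the vectors orthogonal to $n-1$ rows.

Closest to this paper is the PAC-Bayesian argument of Oliveira [Oli16], which builds on Audibert and Catoni [AC11] and was extended to non-Gaussian smoothing by Mourtada [Mou22]. From that work we take the idea of averaging an exponential moment over perturbations of $\mathbf h$, at the cost of a trace term. Livshyts's random rounding [Liv21] uses the trace in a similar way.

Our simplification is to average uniformly over a ball lying inside a spherical shell. Uniformity in $\mathbf h$ then comes from an inclusion of sets, and the trace term is covered by the bound on the rows that SGD needs anyway. In words, one bad direction would make $\|A\mathbf x\|$ small on average over a whole ball, and a single application of Markov's inequality rules this out.

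Section 2 and the appendix prove Lee and İnan's theorem in full, with explicit constants and without quoting any random matrix or concentration theorem. The same argument gives their theorem on inconsistent systems, and their stated extension to sub-Gaussian rows (Section 3). We do not treat their separate result on support vector machines.

## 2 Least squares

Let $A\in\mathbb R^{m\times n}$ have independent rows $\mathbf a_i\sim\mathcal N(0,I)$, let $\mathbf y\in\mathbb R^m$, and take $J_i(\mathbf x)=\frac12(y_i-\mathbf a_i^T\mathbf x)^2$ in (1). SGD is the iteration

$$\mathbf x^{(t+1)}=\mathbf x^{(t)}-\mu(\mathbf a_{i_t}^T\mathbf x^{(t)}-y_{i_t})\mathbf a_{i_t}, \tag{3}$$

where $i_0,i_1,\dots$ are uniform on $\{1,\dots,m\}$, independent of each other and of $A$.

We use two events that depend only on $A$:

$$\mathcal E=\Big\{\|\mathbf a_i\|^2\le 3n\text{ for all }i\Big\},\qquad 
\mathcal F=\Big\{\|A\mathbf h\|^2\ge \frac{m}{400}\|\mathbf h\|^2\text{ for all }\mathbf h\in\mathbb R^n\Big\}.$$

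The following lemmas are proved from scratch in the appendix. The first is routine, and the second carries the simplification.

**Lemma 1.** $\mathbb P(\mathcal E^c)\le me^{-n/3}$.

**Lemma 2.** *If $m\ge4n$, then $\mathbb P(\mathcal E\setminus\mathcal F)\le e^{-n/3}$.*

The main result is [LI, Theorem 1], with its universal constants taken to be $C=2$, $c_0=4$, $c_1=c_2=1/3$ and $\rho=1/1200$.

**Theorem 1.** *Let $m\ge4n$ and $\mu=1/(3n)$. With probability at least $1-2me^{-n/3}$ over $A$, the following holds for every $\mathbf y=A\mathbf x^\star$, every starting point $\mathbf x^{(0)}$ and every $t\ge0$:*

$$\mathbb E_{i_0,\dots,i_{t-1}}\|\mathbf x^{(t)}-\mathbf x^\star\|^2\le\Big(1-\frac{\rho}{n}\Big)^t\|\mathbf x^{(0)}-\mathbf x^\star\|^2, \tag{4}$$

*where $\rho=1/1200$ and the expectation is conditional on $A$.*

*Proof.* By the lemmas, $\mathcal E\cap\mathcal F$ has probability at least $1-(m+1)e^{-n/3}\ge1-2me^{-n/3}$. Fix $A$ in this event, and write $\mathbf h=\mathbf x^{(t)}-\mathbf x^\star$ and $i=i_t$. Since $\mu\|\mathbf a_i\|^2\le1$,

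$$\|\mathbf x^{(t+1)}-\mathbf x^\star\|^2=\|\mathbf h\|^2-\mu\big(2-\mu\|\mathbf a_i\|^2\big)(\mathbf a_i^T\mathbf h)^2\le\|\mathbf h\|^2-\mu(\mathbf a_i^T\mathbf h)^2 .$$

Averaging over $i$ gives

$$\mathbb E_{i_t}\|\mathbf x^{(t+1)}-\mathbf x^\star\|^2\le\|\mathbf h\|^2-\frac\mu m\|A\mathbf h\|^2\le\Big(1-\frac\mu{400}\Big)\|\mathbf h\|^2 .$$

As $\mu/400=\rho/n$, induction on $t$ yields (4). □

An estimate like (2) cannot be avoided. Suppose (4) holds for every starting point. Let $\mathbf x^{(0)}-\mathbf x^\star$ be a unit eigenvector for the least eigenvalue $\lambda$ of $A^TA/m$. After one step the mean error vector has length $|1-\mu\lambda|$, so $(1-\mu\lambda)^2\le1-\rho/n$, and hence $\lambda\ge\rho/(2\mu n)$.

The same event handles inconsistent systems, which gives [LI, Theorem 2]. Bounds of this form also appear in [NSW16], and the pointwise inequality in the proof is the classical energy inequality for the least mean squares filter [HSK96].

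**Theorem 2.** *Let $m\ge4n$ and $\mu=1/(3n)$. With probability at least $1-2me^{-n/3}$ over $A$, the following holds for every $\mathbf y$, $\mathbf x^{(0)}$ and $t\ge0$. If $\mathbf x^\star$ minimizes $J$ and $\mathbf r=\mathbf y-A\mathbf x^\star$, then*

$$\mathbb E_{i_0,\dots,i_{t-1}}\|\mathbf x^{(t)}-\mathbf x^\star\|^2\le\Big(1-\frac1{1200n}\Big)^t\|\mathbf x^{(0)}-\mathbf x^\star\|^2+\frac{400\|\mathbf r\|^2}{m}.$$

*Proof.* Work on $\mathcal E\cap\mathcal F$, with $\mathbf h$ and $i$ as before, and put $z=\mathbf a_i^T\mathbf h$. The next error is $\mathbf h-\mu(z-r_i)\mathbf a_i$. Its squared length is at most

$$\|\mathbf h\|^2-2\mu z(z-r_i)+\mu(z-r_i)^2=\|\mathbf h\|^2-\mu z^2+\mu r_i^2 .$$

The average over $i$ is at most $(1-\mu/400)\|\mathbf h\|^2+\mu\|\mathbf r\|^2/m$. Iterate, and use $\sum_{k\ge0}(1-\mu/400)^k=400/\mu$. □

## 3 Sub-Gaussian rows

Theorems 1 and 2 do not depend on this section. Here we show that the short argument loses neither the generality nor the rate of the original one. Lee and İnan remark that their result extends to isotropic sub-Gaussian rows, and their Gaussian proof gives $\rho$ close to $1/6$ when $m/n$ is large. We recover both by changing the radii of the ball and the shell.

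**Theorem 3.** *Suppose the rows of $A$ are independent, with $\mathbb E(\mathbf a_i^T\mathbf v)^2=1$ and $\mathbb E e^{(\mathbf a_i^T\mathbf v)^2/b^2}\le2$ for all unit vectors $\mathbf v$. For $K\ge1$ and $0<\delta<1$ there is $c_0=c_0(b,K,\delta)$ with the following property. If $m\ge c_0n$ and $\mu=1/(Kn)$, then (4) holds with $\rho=(1-\delta)/K$, for all $\mathbf y=A\mathbf x^\star$, $\mathbf x^{(0)}$ and $t$, with probability at least*

$$1-e^{-n}-\mathbb P\big(\max_i\|\mathbf a_i\|^2>Kn\big).$$

*For $K=3b^2/2$, the last probability is at most $2me^{-n/3}$.*

*Proof.* We follow Section 5.2. Choose $0<\varepsilon<1$ so small that $1-2\varepsilon-K\varepsilon^2\ge(1-\delta)(1+\varepsilon)^2$. Set $\theta=\varepsilon/b^4$ and $c_0=\log(3e/\varepsilon)/(\theta\varepsilon)$.

For a unit vector $\mathbf v$, the variable $X=(\mathbf a_i^T\mathbf v)^2$ has $\mathbb EX^2\le2b^4$, because $e^s\ge1+s^2/2$ for $s\ge0$. Hence

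$$\mathbb Ee^{-\theta X}\le1-\theta+\theta^2b^4\le e^{-\theta(1-\varepsilon)}.$$

By independence and monotonicity, $\mathbb Ee^{-\theta\|A\mathbf x\|^2}\le e^{-\theta(1-\varepsilon)m}$ whenever $\|\mathbf x\|\ge1$. With $B$ the unit ball, it follows that

$$Z=\frac1{\operatorname{vol}(\varepsilon B)}\int_{1\le\|\mathbf x\|\le1+2\varepsilon}e^{-\theta\|A\mathbf x\|^2}\,d\mathbf x$$

has mean at most $(3/\varepsilon)^ne^{-\theta(1-\varepsilon)m}\le e^{-n}e^{-\theta(1-2\varepsilon)m}$. Thus $Z\le e^{-\theta(1-2\varepsilon)m}$ with probability at least $1-e^{-n}$.

Suppose also that $\|\mathbf a_i\|^2\le Kn$ for all $i$. If $\|\mathbf h\|=1+\varepsilon$, the ball $\mathbf h+\varepsilon B$ lies in the domain of integration. Jensen's inequality and (6) then give $Z\ge e^{-\theta(\|A\mathbf h\|^2+K\varepsilon^2m)}$. Comparing the two bounds on $Z$,

$$\|A\mathbf h\|^2\ge(1-2\varepsilon-K\varepsilon^2)m\ge(1-\delta)m\|\mathbf h\|^2 .$$

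The resulting lower bound extends to all $\mathbf h$ by scaling. The proof of Theorem 1 now applies with $1-\delta$ in place of $1/400$.

For the last assertion, let $\mathbf g\sim\mathcal N(0,I)$ be independent of $A$. Since $\mathbf a_i^T\mathbf g/b\le(\mathbf a_i^T\mathbf g)^2/(b^2\|\mathbf g\|^2)+\|\mathbf g\|^2/4$,

$$\mathbb Ee^{\|\mathbf a_i\|^2/(2b^2)}=\mathbb Ee^{\mathbf a_i^T\mathbf g/b}\le2\,\mathbb Ee^{\|\mathbf g\|^2/4}=2\cdot2^{n/2}.$$

Markov's inequality gives $\mathbb P(\|\mathbf a_i\|^2>3b^2n/2)\le2\cdot2^{n/2}e^{-3n/4}\le2e^{-n/3}$. Sum over $i$. □

For Gaussian rows, Lemma 1 allows $K=3$, so any $\rho<1/3$ is attained once $m/n$ is large enough.

## 4 Discussion and future work

The complete proof of Theorem 1 uses one scalar Gaussian integral, the scaling of volume, and the inequalities of Jensen and Markov. Simplicity is partly a matter of judgment, so we record which steps of the earlier proofs of (2) have been removed.

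- The net proof [Ver10] needs a packing bound, a lemma passing from the net to the sphere, a two-sided tail bound and a union bound over the net. We need no discretization and no estimate of the largest singular value.
- The proofs specific to Gaussian matrices need either a comparison theorem and Gaussian concentration [DS01], or an inductive orthogonal reduction that tracks the joint law of the entries [Sil85]. We use only the law of $A\mathbf x$ for a fixed $\mathbf x$ and the lengths of the rows.
- Rudelson's proof [Rud13] passes to the $\ell_1$ norm, identifies its minimizers on the sphere, conditions on $n-1$ rows and sums over all such sets of rows. We need no information about the minimizer and no conditioning on rows.
- Oliveira's proof [Oli16], even when its truncation step is dropped for Gaussian rows, uses the variational principle for relative entropy. It also computes an entropy, averages a fourth-moment correction over the smoothing measure, and concentrates the trace. In our version the first two steps reduce to Jensen's inequality and the inclusion of a ball in a shell. The third disappears because one bound holds on the whole shell, and Lemma 1 replaces the fourth.

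These works prove more than (2), such as sharp constants or bounds for heavy-tailed rows. The convergence theorem needs none of that.

One natural next question is whether averaging over a ball also shortens the analysis of incremental phase retrieval [KÖ16], which motivated [LI]. The loss there is not quadratic, so (6) would need a substitute.

## 5 Appendix

Both proofs use the following integral, for $g\sim\mathcal N(0,1)$ and $s<1/2$:

$$\mathbb Ee^{sg^2}=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-(1-2s)x^2/2}\,dx=(1-2s)^{-1/2}. \tag{5}$$

### 5.1 Proof of Lemma 1

Markov's inequality and (5) with $s=1/4$ give $\mathbb P(\|\mathbf a_i\|^2>3n)\le2^{n/2}e^{-3n/4}\le e^{-n/3}$. Sum over $i$. □

### 5.2 Proof of Lemma 2

Let $B$ be the unit ball of $\mathbb R^n$, and set

$$Z=\frac1{\operatorname{vol}B}\int_{19\le\|\mathbf x\|\le21}e^{-\|A\mathbf x\|^2/2}\,d\mathbf x .$$

For fixed $\mathbf x$, the entries of $A\mathbf x$ are independent $\mathcal N(0,\|\mathbf x\|^2)$. By (5), the integrand has mean $(1+\|\mathbf x\|^2)^{-m/2}\le19^{-m}$. The shell has volume at most $21^n\operatorname{vol}B$, so $\mathbb EZ\le21^n19^{-m}$.

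Let $\mathbf u$ be uniform on $B$. By symmetry it has mean zero and covariance $(\mathbb E\|\mathbf u\|^2/n)I\preceq I/n$. Thus, for any fixed $A$ and $\mathbf h$,

$$\mathbb E_{\mathbf u}\|A(\mathbf h+\mathbf u)\|^2\le\|A\mathbf h\|^2+\frac1n\sum_{i=1}^m\|\mathbf a_i\|^2 . \tag{6}$$

On $\mathcal E\setminus\mathcal F$ there is an $\mathbf h$ with $\|\mathbf h\|=20$ and $\|A\mathbf h\|^2<m$, and the right side of (6) is then at most $m+3m$. The ball $\mathbf h+B$ lies in the shell, so Jensen's inequality gives

$$Z\ge\mathbb E_{\mathbf u}e^{-\|A(\mathbf h+\mathbf u)\|^2/2}\ge e^{-2m}.$$

Since $e^2/19<2/5$ and $m\ge4n$, Markov's inequality yields

$$\mathbb P(\mathcal E\setminus\mathcal F)\le e^{2m}\,\mathbb EZ\le21^n(2/5)^{4n}\le(2/3)^n\le e^{-n/3}.\qquad\square$$
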